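\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Vc}{V_{\mathrm{cyc}}^+}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\title[Structural averaged controllability: fixed and dependent entries]{Structural Averaged Controllability for Linear Ensemble Systems: Fixed and Dependent Entries}
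\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Structural averaged controllability has been characterized for sparsity patterns, where every nonzero entry is a free function of the ensemble parameter. We extend the characterization to every linear block diagram that has no algebraic loops and in which each free gain occurs once. Entries may thus be fixed or tied to one another. If the parameter space splits into $n$ sets of positive measure, with $n$ the state dimension, then the largest rank of the averaged controllability matrix is determined by an acyclic quotient of the diagram, its \emph{core}. When the gains of the core act along eigenvectors of its nominal state matrix, this gives a necessary and sufficient Hall-type condition, which contains the known matching theorem and is decidable in polynomial time for rational data. With one input, no eigenvector hypothesis is needed, and the condition is classical structural controllability of the core. With two inputs, the unrestricted decision problem is equivalent to Edmonds' problem.
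\end{abstract}

\maketitle

\section{Introduction}

An ensemble is a parameterized family of control systems that all receive the same input. It is averaged controllable if the mean of their states can be steered at will. For linear ensembles, Zuazua~\cite{Zu} proved that this holds exactly when the mean of the infinite Kalman matrix has full row rank.

Gharesifard and Chen~\cite{GC} asked which sparsity patterns support an averaged controllable ensemble, in analogy with Lin's question for a single system~\cite{Lin}. They settled the single-input case in~\cite{CG} by means of the core, which consists of the nodes that cannot be reached from a cycle. Neshaei Moghaddam, Chen, and Gharesifard~\cite{NCG} then settled the multi-input case: the pattern must be accessible, and a bipartite graph recording the path lengths in the core must have a row-saturating matching.

These theorems allow each nonzero entry to vary with the ensemble parameter separately from all other entries. Many models do not have this freedom. The input matrix may be common to the whole ensemble, or the nodes may have prescribed decay rates. In a mechanical network, the coefficient linking a position to its velocity equals one. In a compartmental or diffusive network, a single rate appears in several entries. In such models the matching condition is still necessary, but it need not be sufficient. For a single system, the corresponding extension of Lin's theorem goes back to Corfmat and Morse~\cite{CM}; see also~\cite{Mu,LM,ZZ}. We know of no counterpart for averaged controllability.

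In this paper, we provide one. We consider a fixed linear system closed through free scalar gains, each occurring once, with no algebraic loops. We assume only that the parameter space splits into $n$ sets of positive measure, a number that cannot be lowered. Theorem~\ref{thm:main} expresses the largest attainable rank through a core, which is now a quotient system. It gives a Hall-type criterion when the gains of the core act along nominal eigenvectors. This case covers all linear spaces of pairs $[A,B]$ spanned by rank-one matrices, and all sparsity patterns with prescribed nodal rates or a prescribed input matrix. The theorem of~\cite{NCG} is a special case. For one input, we obtain a criterion without the eigenvector hypothesis. Theorem~\ref{thm:complexity} shows that for two inputs, dropping the hypothesis makes the problem as hard as testing whether a symbolic determinant vanishes. Even so, the rank formula implies that the matching condition of~\cite{NCG} remains exact for second-order networks.

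The constructions in~\cite{CG,NCG} delete edges and then assign weights one edge at a time, which is not possible when entries are fixed or tied. We instead examine a matrix of maximal rank and show that its column space contains every direction fed by a cycle of gains. From~\cite{CG,NCG} we take the idea of isolating an acyclic core, and from~\cite{NCG} the use of disjoint pieces of the parameter space. The transfer graph is that of~\cite{CM}; for linear fractional models, and the distinction between fixed and parameter-dependent modes that motivates Lemma~\ref{lem:cycles}, see~\cite{ZZ}. Standard tools on spaces of matrices are credited where they are used.

Section~\ref{sec:prelim} sets up the problem and defines the core. Section~\ref{sec:main} describes the controllability matrices of the core, states the two theorems, proves them, and derives graph conditions. Section~\ref{sec:conclusion} contains closing remarks.

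\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\be_j$ for the standard basis vectors. Proper rational functions of $z$ are identified with their expansions in the integral domain $\R[[z^{-1}]]$. A matrix $M=\sum_{k\ge0}M_kz^{-k}$ is identified with the real matrix $[M_0,M_1,\dotsc]$. Ranks, minors, spans, and dimensions are taken over $\R$. In particular, $\rank M$ is the dimension of the \emph{real} span of the rows of $M$. A property is generic if it holds outside a proper algebraic set.

\subsection{Graph-theoretic notation}

A walk in a digraph may repeat nodes, whereas a path may not. Both may have length zero. Self-loops count as cycles, and $N_{\mathrm{in}}(S)$ is the set of in-neighbors of a node set $S$.

As in~\cite{NCG}, $\G_{n,m}$ is the set of digraphs on state nodes $V_\alpha=\{\alpha_1,\dotsc,\alpha_n\}$ and input nodes $\beta_1,\dotsc,\beta_m$ in which no edge enters an input node. A pair $(A,B)$ is compliant with $G\in\G_{n,m}$ if $A_{jk}=0$ unless $\alpha_k\alpha_j$ is an edge, and $B_{ji}=0$ unless $\beta_i\alpha_j$ is an edge. The digraph is accessible if every state node can be reached from an input node. Let $\Vc$ be the set of nodes that lie on a cycle or can be reached from one, and let $V_\alpha^*:=V_\alpha\setminus\Vc$. The bipartite graph $\mathscr B(G)$ joins $\alpha_j\in V_\alpha^*$ to the pair $(i,k)$ if a path of length $k$ leads from $\beta_i$ to $\alpha_j$. A matching is row-saturating if it covers $V_\alpha^*$.

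\subsection{Problem formulation}

Let $(\Sigma,\mu)$ be a probability space, and consider
\begin{equation}\label{eq:sys}
\frac{\partial}{\partial t}x(t,\sigma)=A(\sigma)x(t,\sigma)+B(\sigma)u(t),\qquad \sigma\in\Sigma,
\end{equation}
with $x(t,\sigma)\in\R^n$, $u(t)\in\R^m$, and $A,B$ bounded and measurable. The pair $(A,B)$ is \textbf{averaged controllable} if, from every bounded measurable initial profile and for every $T>0$, integrable inputs can give $\int_\Sigma x(T,\sigma)\,d\mu$ any value in $\R^n$.

\begin{lemma}[\cite{Zu}]\label{lem:zuazua}
The pair $(A,B)$ is averaged controllable if and only if
\[
\mathcal C(A,B):=\Big[\int_\Sigma B\,d\mu,\ \int_\Sigma AB\,d\mu,\ \int_\Sigma A^2B\,d\mu,\ \dotsc\Big]
\]
has rank $n$.
\end{lemma}

This holds on any probability space, since a row $y$ annihilates the averages reachable from zero exactly when the entire function $y\int e^{tA}B\,d\mu$ vanishes.

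\begin{definition}
A \textbf{structure} with gains $\cE=\{1,\dotsc,N\}$ is a tuple of real matrices $\sS=(A_0,B_0,\Gamma,H,D,F)$, with $F\in\R^{N\times N}$ strictly lower triangular. It represents the block diagram
\[
\dot x=A_0x+B_0u+\Gamma v,\qquad v=P(Hx+Du+Fv),\qquad P=\diag(p_1,\dotsc,p_N),
\]
that is, the polynomial family of pairs
\begin{equation}\label{eq:family}
[A(p),B(p)]=[A_0,B_0]+\Gamma(I-PF)^{-1}P\,[H,D].
\end{equation}
A \emph{realization} is a bounded measurable map $p:\Sigma\to\R^N$. We let $\rho(\sS)$ be the largest rank of $\mathcal C(A\circ p,B\circ p)$ over all realizations, and call $\sS$ \textbf{structurally averaged controllable} if $\rho(\sS)=n$.
\end{definition}

We denote the $e$-th column of $\Gamma$ by $g_e$ and the $e$-th row of $H$ by $h_e$. For $F=0$, equation~\eqref{eq:family} is the parameterization of~\cite{CM}: a fixed pair plus free multiples of rank-one matrices. A nonzero $F$ allows products of gains, such as a stiffness times an inverse mass, and its triangularity excludes algebraic loops. A sparsity pattern is the structure with $A_0=0$, $B_0=0$, $F=0$, and one gain for each edge.

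\begin{assumption}\label{ass}
There is a partition of $\Sigma$ into measurable sets $\Sigma_1,\dotsc,\Sigma_n$ of positive measure.
\end{assumption}

The continuum ensembles of~\cite{GC,CG,NCG} satisfy this assumption for every $n$. Now set
\[
R:=(zI-A_0)^{-1},\qquad K:=F+HR\Gamma,\qquad c:=D+HRB_0,
\]
and let $c_e$ be the $e$-th row of $c$. The \textbf{transfer graph} of $\sS$ has node set $\{0\}\cup\cE$. It has an edge from $0$ to $e$, of weight $c_e$, if $c_e\ne0$. It has an edge from $e$ to $f$, of weight $K_{fe}$, if $K_{fe}\neq0$. For a walk $\tau=0e_1\cdots e_k$ with $k\ge1$, put
\[
p^\tau:=p_{e_1}\cdots p_{e_k},\qquad c_\tau:=K_{e_ke_{k-1}}\cdots K_{e_2e_1}c_{e_1}.
\]
Let $X(p):=(zI-A(p))^{-1}B(p)$, so that $\int X(p(\sigma))\,d\mu$ has coefficient matrix $\mathcal C(A\circ p,B\circ p)$, apart from a zero block. The transfer matrix from $u$ to $v$ is $v(p)=(I-PK)^{-1}Pc$. Expanding the inverse gives
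\begin{equation}\label{eq:walks}
X(p)=RB_0+\sum_{e\in\cE}Rg_e\,v_e(p),\qquad
v_e(p)=\sum_{\tau\text{ from }0\text{ to }e}p^\tau c_\tau .
\end{equation}
The constant term $F$ of $K$ is strictly triangular. Hence only finitely many walks contribute to any given power of $z^{-1}$.

Let $\cE^+$ be the set of gains reached from $0$ by infinitely many walks. Let $\cE^*$ be the set of gains reached by at least one walk, but only finitely many. Define
\[
W:=\spn\{A_0^kg_f: f\in\cE^+,\ k\ge0\},\qquad n^*:=n-\dim W,
\]
and fix a surjective linear map $\Pi:\R^n\to\R^{n^*}$ with kernel $W$. Since $W$ is $A_0$-invariant, $\Pi A_0=A_0^*\Pi$ for a unique $A_0^*$. If $e\in\cE^*$ and $f\in\cE^+$, then $K_{ef}=0$. Thus $h_eW=0$, and $h_e=h_e^*\Pi$ for a unique row $h_e^*$.

\begin{definition}
The \textbf{core} of $\sS$ is the structure on $\R^{n^*}$ with gains $\cE^*$ given by $A_0^*$, $B_0^*:=\Pi B_0$, $g_e^*:=\Pi g_e$, $h_e^*$, and the restrictions of $D$ and $F$ to $\cE^*$. Objects attached to the core carry a star.
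\end{definition}

The weighted transfer graph of the core is the acyclic subgraph induced by $\{0\}\cup\cE^*$. Every walk from $0$ to $\cE^*$ stays in this subgraph, and $\Pi Rg_f=0$ for $f\in\cE^+$. Therefore~\eqref{eq:walks} gives
\begin{equation}\label{eq:quotient}
X^*(p)=\Pi X(p).
\end{equation}
If $n^*=0$, all rank conditions on the core hold vacuously.

\section{Main result and proof}\label{sec:main}

\subsection{Controllability matrices of the core}

For $e\in\cE^*$, let $U_e$ be the span of the rows $c_\tau$ over the paths $\tau$ from $0$ to $e$. Define the affine space
\begin{equation}\label{eq:corespace}
\cM^*:=\Big\{R^*B_0^*+\sum_{e\in\cE^*}R^*g_e^*\,\xi_e\ :\ \xi_e\in U_e\Big\}.
\end{equation}
The next result plays the role of the value assignment theorem of~\cite{NCG}.

\begin{proposition}\label{prop:core}
The space $\cM^*$ is the affine hull of the matrices $X^*(p)$. For every $p$, the characteristic polynomial of $A^*(p)$ equals $\chi(z):=\det(zI-A_0^*)$. If $M\in\cM^*$, then $\chi M$ is a polynomial matrix of degree less than $n^*$. If $\xi\in U_e$, then $\chi\xi$ is a polynomial row of degree at most $n^*$.
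\end{proposition}

\begin{proof}
A path in an acyclic digraph is determined by its set of nodes. The monomials $p^\tau$ in the expansion~\eqref{eq:walks} of $X^*$ are therefore distinct and nonconstant. This proves the first claim, and also shows that $U_e$ is the span of the rows $v_e(p)$.

Taking the two Schur complements of
$\left[\begin{smallmatrix}zI-A_0^*&-\Gamma^*\\-PH^*&I-PF^*\end{smallmatrix}\right]$
gives
\[
\det(I-PF^*)\det(zI-A^*(p))=\chi(z)\det(I-PK^*).
\]
Both $PF^*$ and $PK^*$ are nilpotent, which proves the second claim. The degree bounds follow from the identities $\chi X^*(p)=\adj(zI-A^*(p))B^*(p)$ and $v^*(p)=(I-PF^*)^{-1}P(H^*X^*(p)+D^*)$.
\end{proof}

\begin{definition}
The core is \textbf{modal} if, for each $e\in\cE^*$, there is a real number $\lambda_e$ with $A_0^*g_e^*=\lambda_eg_e^*$. In that case, for $J\subseteq\cE^*$, we set
\begin{align*}
Y_J&:=\{y\in\R^{1\times n^*}: yg_e^*=0\text{ for all }e\in\cE^*\setminus J\},\\
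Z_J&:=Y_JR^*B_0^*+\sum_{e\in J}(z-\lambda_e)^{-1}U_e .
\end{align*}
\end{definition}

For instance, the core is modal if $A_0=0$, if $A_0$ is diagonal and each $g_e$ is a standard basis vector, or if $\cE^*$ is empty. Our main result is the following.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, every structure $\sS$ satisfies
\begin{equation}\label{eq:main}
\rho(\sS)=\dim W+\max_{M\in\cM^*}\rank M .
\end{equation}
Thus $\sS$ is structurally averaged controllable if and only if $\cM^*$ contains a matrix of rank $n^*$. Moreover:
\begin{enumerate}
\item If the core is modal, then $n-\rho(\sS)=\max_{J\subseteq\cE^*}(\dim Y_J-\dim Z_J)$. In particular, $\sS$ is structurally averaged controllable if and only if
\begin{equation}\label{eq:hall}
\dim Z_J\ge\dim Y_J\qquad\text{for all }J\subseteq\cE^*.
\end{equation}
\item If $m=1$, then $\sS$ is structurally averaged controllable if and only if $(A^*(p),B^*(p))$ is controllable for some constant $p$.
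\end{enumerate}
\end{theorem}

Under Assumption~\ref{ass}, the answer thus depends only on $\sS$, and we may ask how hard it is to compute. \emph{Edmonds' problem}~\cite{Ed} asks whether the span of given rational square matrices contains an invertible matrix. It is solvable in randomized polynomial time~\cite{Lo}; to our knowledge, no deterministic polynomial-time algorithm is known.

\begin{theorem}\label{thm:complexity}
Consider structures with rational data, under Assumption~\ref{ass}. If the core is modal, then $\rho(\sS)$ can be computed in deterministic polynomial time. In general, deciding structural averaged controllability is polynomial-time equivalent to Edmonds' problem. The equivalence persists when $m=2$, $F=0$, $B_0=0$, and $A_0$ is nilpotent.
\end{theorem}

Ahead of the proofs, we specialize Theorem~\ref{thm:main} to networks. Let $G\in\G_{n,m}$, let $A_0=\diag(a_1,\dotsc,a_n)$, and let $B_0\in\R^{n\times m}$. For a path $\tau$ in $G$ ending at a state node, let $b_\tau$ be $\be_i^\top$ if $\tau$ starts at $\beta_i$, and the $k$-th row of $B_0$ if $\tau$ starts at $\alpha_k$. Put
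\[
\varphi_\tau:=b_\tau\prod_{\alpha_k\in\tau}(z-a_k)^{-1}.
\]

\begin{corollary}\label{cor:networks}
Under Assumption~\ref{ass}, there is a pair $(A',B')$ compliant with $G$ such that $(A_0+A',B_0+B')$ is averaged controllable if and only if every state node is the end of a path with $b_\tau\neq0$, and
\begin{equation}\label{eq:network}
\dim\spn\{\varphi_\tau:\tau\text{ ends in }S\}\ge|S|\qquad\text{for all }S\subseteq V_\alpha^*.
\end{equation}
\end{corollary}

\begin{proof}
Take one gain for each edge of $G$. If the first condition fails, a row of $X(p)$ vanishes identically, so assume that it holds. Walks from $0$ to $e$ in the transfer graph correspond to walks in $G$ that end with the edge $e$ and start at an input node or at a nonzero row of $B_0$. Hence $\cE^+$ consists of the edges with tail in $\Vc$, and $W$ is the coordinate subspace of $\Vc$. The core is modal and has the states $V_\alpha^*$.

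If $e$ enters $\alpha_j\in V_\alpha^*$, then $(z-a_j)^{-1}U_e$ is spanned by the $\varphi_\tau$ for which $\tau$ ends with $e$. Row $j$ of $R^*B_0^*$ is $\varphi_\tau$ for the path of length zero at $\alpha_j$. The rows indexed by $S$ of any $M\in\cM^*$ therefore lie in the span in~\eqref{eq:network}, which proves necessity. Conversely, $Y_J$ is the coordinate subspace of the set $S$ of nodes in $V_\alpha^*$ whose incoming edges all belong to $J$, and $Z_J$ contains the corresponding span. Thus~\eqref{eq:network} implies~\eqref{eq:hall}.
\end{proof}

If $A_0=0$ and $B_0=0$, then $\varphi_\tau=z^{-k}\be_i^\top$ for a path of length $k$ from $\beta_i$. Condition~\eqref{eq:network} becomes Hall's condition for $\mathscr B(G)$, and we recover the main theorem of~\cite{NCG}.

If instead $A_0=0$ and the input matrix is prescribed to be $B_0$, so that no edge leaves an input node, then~\eqref{eq:network} reads
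\[
\sum_{k\ge0}\rank\,(B_0)_{N_k(S)}\ge|S|.
\]
Here $N_k(S)$ is the set of nodes having a path of length $k$ into $S$, and the subscript selects rows. For example, the pattern with edges $\beta_1\alpha_1$, $\beta_2\alpha_1$, $\alpha_1\alpha_2$, $\alpha_1\alpha_3$ satisfies the matching condition. However, $S=\{\alpha_2,\alpha_3\}$ rules out every constant input matrix with that pattern.

The next example shows why the core has to be a quotient.

\begin{example}
Consider the compartmental system
\[
\dot x_1=-(p_1+p_2)x_1+u,\qquad \dot x_2=p_1x_1,\qquad \dot x_3=p_2x_1 .
\]
No individual system is controllable. Both gains have self-loops in the transfer graph, so $W=\{x:x_1+x_2+x_3=0\}$. The core is the equation $\dot s=u$ for the total mass, and the structure is structurally averaged controllable. If $B_0=\be_1$ is replaced by $\be_1-\be_2$, the core becomes $\dot s=0$ and $\rho(\sS)=2$. In both cases the sparsity pattern is accessible and $V_\alpha^*$ is empty.
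\end{example}

\subsection{From realizations to an affine hull}

We now begin the proof of Theorem~\ref{thm:main}. Let $\cM$ be the set of finite affine combinations of the matrices $X(p)$, for $p\in\R^N$.

\begin{lemma}\label{lem:hull}
Under Assumption~\ref{ass}, $\rho(\sS)=\max_{M\in\cM}\rank M$. For generic $(p^1,\dotsc,p^n)\in(\R^N)^n$, this rank is attained by the realization equal to $p^s$ on $\Sigma_s$.
\end{lemma}

\begin{proof}
A minor involves finitely many columns, and the mean of a bounded random vector in a finite-dimensional space lies in the affine hull of its range. A minor that vanishes on $\cM$ therefore vanishes at $\int X(p(\sigma))\,d\mu$ for every realization. This gives the upper bound on $\rho(\sS)$.

For the lower bound, we use polarization. Let $r$ be the maximal rank on $\cM$; we may assume $r\ge1$. Let $\Phi$ be an $r\times r$ minor that does not vanish identically on $\cM$, and let $\delta\le n$ be its degree as a polynomial function on $\cM$. It suffices to show that the polynomial
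\[
\Psi(p^1,\dotsc,p^n):=\Phi\Big(\sum_{s=1}^n\mu(\Sigma_s)X(p^s)\Big)
\]
is nonzero. This is clear if $\delta=0$. Otherwise, the mixed difference
\begin{equation}\label{eq:polar}
\sum_{S\subseteq\{1,\dotsc,\delta\}}(-1)^{\delta-|S|}\,\Phi\Big(X(0)+\sum_{s\in S}Q_s\Big)
\end{equation}
is a nonzero multilinear function of $Q_1,\dotsc,Q_\delta\in\cM-X(0)$. This vector space is spanned by the matrices $X(q)-X(0)$. Hence~\eqref{eq:polar} is nonzero for some choice of the form $Q_s=\mu(\Sigma_s)(X(q^s)-X(0))$. Each value of $\Phi$ in~\eqref{eq:polar} is then a value of $\Psi$, obtained with $p^s=q^s$ for $s\in S$ and $p^s=0$ otherwise. Thus $\Psi\ne0$.
\end{proof}

\begin{remark}
By genericity, $\rho(\sS)$ is unchanged if the gains are confined to a nonempty open subset of $\R^N$, such as the positive orthant. If $\Sigma$ is metrizable and $\mu$ is Borel, continuous realizations also attain $\rho(\sS)$. Indeed, a step function is an almost everywhere limit of uniformly bounded continuous functions, and the minors converge.

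The number $n$ in Assumption~\ref{ass} is sharp. The structure $[A(p),B(p)]=p\,[\be_1^\top,1]$, with $p\in\R^n$, has $W=\R^n$. Since $A(p)^kB(p)=p_1^kp$, a measure concentrated on $n-1$ points gives rank at most $n-1$.
\end{remark}

\subsection{Gains outside the core}

The following lemma says that a cycle of gains produces infinitely many independent responses in every direction that it feeds, whatever the fixed data are.

\begin{lemma}\label{lem:cycles}
Let $y\in\R^{1\times n}$. If the rows $yX(p)$, for $p\in\R^N$, span a finite-dimensional space, then $yW=0$.
\end{lemma}

\begin{proof}
Put $\eta_f:=yRg_f$ and suppose that $yW\neq0$. Then $\eta_f\ne0$ for some $f\in\cE^+$. Some walk from $0$ to $f$ repeats a node $e$. Thus $e$ lies on a cycle, can be reached from $0$, and has a walk to the set $\{f:\eta_f\ne0\}$.

Cutting the walks in~\eqref{eq:walks} at their visits to $e$, we obtain
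\begin{equation}\label{eq:cut}
yX(p)=\psi+\sum_{k\ge0}p_e^{k+1}\,b\,\ell^k a,
\end{equation}
where $\psi$ does not depend on $p_e$, and:
\begin{itemize}
\item the row $a$ is the sum over the walks from $0$ that end at their first visit to $e$;
\item the scalar $\ell$ is the sum over the walks from $e$ that end at their first return to $e$;
\item the scalar $b$ is the sum over the walks from $e$, of length possibly zero, that never return to $e$ and end at a node $f$ with $\eta_f\ne0$.
\end{itemize}
Each walk contributes the product of its edge weights and of the gains, other than $p_e$, that it visits. In $b$, there is the additional factor $\eta_f$.

We claim that none of these sums is identically zero. In any one of them, take a shortest contributing walk. Another contributing walk with the same monomial has the same length and the same nodes. In a shortest walk, the $j$-th node after the start is at distance $j$ from the start, except for the final node of a closed walk. The two walks therefore coincide. The coefficient of this monomial is thus a single product of nonzero series, which proves the claim.

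Fix real values of the gains other than $p_e$ for which $a$, $b$, and $\ell$ are nonzero. Since $F$ is strictly triangular, $\ell$ has no constant term. The rows $b\ell^ka$, for $k\ge0$, then have distinct orders in $z^{-1}$, so they are linearly independent. On the other hand, a finite-dimensional space of series is closed under coefficientwise limits. The span of the rows $yX(p)$ therefore contains all derivatives of~\eqref{eq:cut} with respect to $p_e$ at $p_e=0$, and hence all the rows $b\ell^ka$. This is a contradiction.
\end{proof}

We combine Lemma~\ref{lem:cycles} with a perturbation argument for matrices of maximal rank that goes back to Flanders~\cite{Fl}.

\begin{proposition}\label{prop:W}
If $M$ has maximal rank in $\cM$, then its column space contains $W$.
\end{proposition}

\begin{proof}
Let $yM=0$; we must show that $yW=0$. Choose rows $y_1,\dotsc,y_r$ such that $y_1M,\dotsc,y_rM$ form a basis of the row space of $M$. Suppose that $yX(p)$ lies outside this space for some $p$, and set $M_t:=(1-t)M+tX(p)\in\cM$. For small $t\ne0$, the rows
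\[
y_1M_t,\ \dotsc,\ y_rM_t,\quad t^{-1}yM_t=yX(p)
\]
are linearly independent, which contradicts maximality. Thus every $yX(p)$ lies in the row space of $M$, and Lemma~\ref{lem:cycles} gives $yW=0$.
\end{proof}

\subsection{Finalizing the proof of Theorem~\ref{thm:main}}

For the modal case, we need the rank-one form of a formula of Anderson and Clements~\cite{AC}. We include its short proof.

\begin{lemma}\label{lem:rankone}
Let $M$ be a real matrix, let $a_1,\dotsc,a_r$ be columns, and let $b_1,\dotsc,b_r$ be rows. Then
\[
\max_{t\in\R^r}\rank\Big(M+\sum_{j=1}^rt_ja_jb_j\Big)
=\min_{L\subseteq\{1,\dotsc,r\}}\rank\begin{bmatrix}M&(a_j)_{j\notin L}\\(b_j)_{j\in L}&0\end{bmatrix}.
\]
\end{lemma}

\begin{proof}
For $r=1$, both sides equal $\rank M+1$ if $a_1$ is outside the column space of $M$ and $b_1$ is outside its row space. Otherwise both equal $\rank M$. For $r>1$, apply this to $t_r$. Generic values of the other variables maximize the ranks of both bordered matrices at once, so the formula follows by induction.
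\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By~\eqref{eq:quotient} and Proposition~\ref{prop:core}, $\Pi\cM=\cM^*$. Choose $M\in\cM$ that maximizes both $\rank M$ and $\rank\Pi M$. A generic affine combination of two separate maximizers has this property. Proposition~\ref{prop:W} gives $\rank M=\dim W+\rank\Pi M$, and Lemma~\ref{lem:hull} then yields~\eqref{eq:main}.

\emph{Proof of (1).} Here $R^*g_e^*=(z-\lambda_e)^{-1}g_e^*$. Thus $\cM^*$ is $R^*B_0^*$ plus the span of the products $g_e^*\varphi$, where $e\in\cE^*$ and $\varphi$ runs over a basis of $(z-\lambda_e)^{-1}U_e$. All rows involved lie in a finite-dimensional space, so Lemma~\ref{lem:rankone} applies.

Suppose that one product belonging to $e$ has its index outside $L$. Removing all indices of $e$ from $L$ only repeats a column and deletes rows, so it does not raise the rank. We may therefore assume that $L$ consists of all indices belonging to some $J\subseteq\cE^*$. Project the row space of the bordered matrix onto its second block of columns. The image has dimension $n^*-\dim Y_J$, and the kernel is isomorphic to $Z_J$. Hence
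\[
\max_{M\in\cM^*}\rank M=\min_{J\subseteq\cE^*}\big(n^*-\dim Y_J+\dim Z_J\big),
\]
and (1) follows from~\eqref{eq:main}.

\emph{Proof of (2).} If $(A^*(p),B^*(p))$ is controllable, then $X^*(p)\in\cM^*$ has rank $n^*$. Conversely, let $M\in\cM^*$ have rank $n^*$. By Proposition~\ref{prop:core}, the $n^*$ entries of the column $\chi M$ span all polynomials of degree less than $n^*$. In particular, $\chi M$ is nonzero at each complex root $\lambda$ of $\chi$. Since $M$ is an affine combination of matrices $X^*(p)$, we have
\[
\adj(\lambda I-A^*(p))\,B^*(p)\neq0
\]
for some real $p$, and hence for generic $p$. Fix a $p$ that works for every root. These roots are exactly the eigenvalues of $A^*(p)$. At each of them the adjugate is nonzero, so its rows span the one-dimensional left kernel of $\lambda I-A^*(p)$. No left eigenvector therefore annihilates $B^*(p)$, and the pair is controllable by the Hautus test.
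\end{proof}

\subsection{Proof of Theorem~\ref{thm:complexity}}

\emph{Computing the core.} A weight $K_{fe}$ or $c_e$ vanishes if and only if its coefficients up to $z^{-n}$ vanish. The transfer graph, the space $W$, and the core are therefore computable in polynomial time.

By Proposition~\ref{prop:core}, truncation after $z^{-n^*}$ is injective on each $U_e$ and preserves the rank of each $M\in\cM^*$. In particular, $\dim U_e\le m(n^*+1)$. We process $\cE^*$ in topological order and extract a basis of $U_e$ from
\[
U_e=\R c_e+\sum_{f\in\cE^*}K_{ef}U_f ,
\]
always keeping basis elements of the form $c_\tau$. Each is a product of at most $N$ truncated weights, so it has polynomial bit size. We thus obtain $\cM^*$, in polynomial time, as an $n^*\times mn^*$ matrix with entries affine in free variables.

Appending rows of new variables to make this matrix square, and homogenizing, reduces the test for rank $n^*$ to Edmonds' problem. If the core is modal, each variable has a coefficient matrix of rank at most one. The matrix then has the form $M_0+aTb$, with $M_0,a,b$ rational matrices and $T$ a diagonal matrix of $r$ variables. Its generic rank is that of
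\[
\begin{bmatrix}M_0&a&0\\0&I&T\\b&0&I\end{bmatrix}
\]
minus $2r$. The generic rank of a matrix whose entries are rational numbers or distinct variables is computable in deterministic polynomial time~\cite[Chapter~4]{Mu}; see also~\cite{IKS}.

\emph{Encoding Edmonds' problem.} Let $M_1,\dotsc,M_r$ be rational $d\times d$ matrices. Put $w:=z^{-1}$ and $\nu:=d(d+2)$, and define
\[
f_0:=w^\nu,\qquad f_j:=\sum_{a,b=1}^d(M_j)_{ab}\,w^{(b+1)d-a}\quad(1\le j\le r).
\]
The exponents $(b+1)d-a$ are distinct and lie between $d$ and $\nu-d-1$. Write $f_{jk}$ for the coefficient of $w^k$ in $f_j$, and let
\[
\Lambda:=\{(b+1)d+1:1\le b\le d\}\cup\{\nu+1\}.
\]
Consider the following structure, with gains $p_1,p_2,q_0,\dotsc,q_r,\gamma$, and $\kappa_k$:
\begin{align*}
\dot x_1&=p_1u_1+p_2u_2, & \dot x_k&=x_{k-1} &&(2\le k\le\nu+d+1),\\
\dot s&=\textstyle\sum_{j=0}^rq_j\sum_kf_{jk}x_k, & \dot\zeta_k&=\kappa_kx_{k-1} &&(2\le k\le\nu+d+1,\ k\notin\Lambda),\\
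\dot y_1&=\gamma s, & \dot y_a&=y_{a-1} &&(2\le a\le d).
\end{align*}
It has polynomial size, $m=2$, $F=0$, $B_0=0$, and $A_0$ nilpotent. Its transfer graph is acyclic, so $W=0$. By~\eqref{eq:corespace}, the rows of a general element of $\cM^*$ are
\[
x_k:\ w^k\theta,\qquad \zeta_k:\ w^k\theta_k,\qquad
s:\ w\sum_{j=0}^rf_j\theta_j',\qquad y_a:\ w^{a+1}\sum_{j=0}^rf_j\theta_j'',
\]
where $\theta,\theta_k,\theta_j',\theta_j''\in\R^{1\times2}$ are arbitrary.

Full row rank is an open condition, so we may assume that $\theta\ne0$ and that each $\theta_k$ is linearly independent of $\theta$. The rows $x_k$ and $\zeta_k$ are then linearly independent. The remaining rows involve only the powers $w^2,\dotsc,w^{\nu+d+1}$. Hence a combination of them lies in the span of the rows $x_k,\zeta_k$ exactly when its coefficient of $w^k$ is a multiple of $\theta$ for every $k\in\Lambda$.

Apply the functional $\det(\theta,\cdot)$ to these coefficients, and set $t_j:=\det(\theta,\theta_j'')$. The rows $y_1,\dotsc,y_d,s$ become
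\[
\begin{bmatrix}\sum_{j=1}^rt_jM_j&0\\ *&\det(\theta,\theta_0')\end{bmatrix},
\]
with columns indexed by $\Lambda$ in increasing order. The numbers $t_j$ and $\det(\theta,\theta_0')$ are arbitrary. By~\eqref{eq:main}, the structure is structurally averaged controllable if and only if the span of $M_1,\dotsc,M_r$ contains an invertible matrix. \qed

\subsection{Graph conditions beyond modal cores}

We close with two classes of networks whose cores need not be modal. The first includes the first-order form of every sparse second-order ensemble
\[
\ddot q=A_1(\sigma)q+A_2(\sigma)\dot q+B_1(\sigma)u .
\]

\begin{corollary}\label{cor:second}
Let Assumption~\ref{ass} hold and let $G\in\G_{n,m}$. Let $E_0$ be a set of edges between distinct state nodes, such that no two share a node and each is the only edge entering its head. There is an averaged controllable pair compliant with $G$ whose entries on $E_0$ are identically $1$ if and only if $G$ is accessible and $\mathscr B(G)$ has a row-saturating matching.
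\end{corollary}

\begin{proof}
Necessity follows from Corollary~\ref{cor:networks}. For sufficiency, write the edges of $E_0$ as $\alpha_j\alpha_{j'}$ and call their heads primed. Put these edges into $A_0$, so that $A_0^2=0$, and assign a gain to every other edge. Deleting the edges of $E_0$ from a walk identifies the walks in $G$ that start at an input and end with a gain $e$ with the walks from $0$ to $e$ in the transfer graph. Thus $\cE^+$ consists of the gains with tail in $\Vc$. Each unprimed node of $\Vc$ is the head of such a gain, and $\alpha_{j'}\in\Vc$ if and only if $\alpha_j\in\Vc$. It follows that $W$ is the coordinate subspace of $\Vc$.

Index the columns of $\cM^*$ by the pairs $\omega=(i,k)$, corresponding to $z^{-k}\be_i^\top$, and write $\omega\pm1:=(i,k\pm1)$. By~\eqref{eq:corespace}, an unprimed row $j$ has a separate free variable $t_{j,\omega}$ at each neighbor $\omega$ of $\alpha_j$ in $\mathscr B(G)$. Row $j'$ has the same variable in column $\omega+1$. All other entries vanish. Consider the square submatrix on the columns used by a row-saturating matching. Its determinant expansion has at least one nonzero term. We show that terms with equal monomials have equal signs, so that none cancel.

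Let $\pi$ and $\tilde\pi$ be bijections from rows to columns that give the same monomial. They agree on the rows not incident to $E_0$. On a pair $j,j'$, they either agree or satisfy
\[
\tilde\pi(j)=\pi(j')-1,\qquad \tilde\pi(j')=\pi(j)+1 .
\]
Let $r$ be the number of pairs on which they disagree, and let $\iota$ be the product of the corresponding transpositions $(j\ j')$. The column permutation $\tilde\pi\iota\pi^{-1}$ moves exactly $2r$ columns, each by $\pm1$. Every nontrivial cycle of such a permutation is a transposition, as one sees by considering its smallest element. Its sign is therefore $(-1)^r$, which is also the sign of $\iota$. Hence $\pi$ and $\tilde\pi$ have the same sign. The determinant is a nonzero polynomial, and~\eqref{eq:main} completes the proof.
\end{proof}

The second class consists of single-input patterns in which only a given set $E_1$ of edges may depend on $\sigma$. Let $V_1$ be the set of heads of those edges of $E_1$ whose tails lie on, or can be reached from, a cycle containing an edge of $E_1$.

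\begin{corollary}\label{cor:partial}
Let Assumption~\ref{ass} hold and let $G\in\G_{n,1}$. There is an averaged controllable pair compliant with $G$ whose entries outside $E_1$ are constant if and only if $G$ is accessible and
\[
|N_{\mathrm{in}}(S)|\ge|S|\qquad\text{for all }S\subseteq V_\alpha\setminus V_1 .
\]
\end{corollary}

\begin{proof}
Accessibility is necessary, so assume it. Put the constant entries into $(A_0,B_0)$ and assign gains to $E_1$. By Lemma~\ref{lem:zuazua}, averaged controllability survives small changes of the constants, so we may take them generic. Then $K_{fe}\ne0$ exactly when a path avoiding $E_1$ leads from the head of $e$ to the tail of $f$. Likewise, $c_e\neq0$ exactly when such a path leads from $\beta_1$ to the tail of $e$. Hence $\cE=\cE^*\cup\cE^+$, and $V_1$ is the set of heads of $\cE^+$.

Let $B_1$ have the columns $\be_j$ with $\alpha_j\in V_1$, so that $W$ is the controllable subspace of $(A_0,B_1)$. Since $h_eW=0$ for $e\in\cE^*$, the matrix $A(p)-A_0$ maps $W$ into the range of $B_1$. Therefore $W$ is also the controllable subspace of $(A(p),B_1)$. The quotient of $(A(p),B(p))$ by $W$ is $(A^*(p),B^*(p))$, and it is controllable if and only if $(A(p),[B(p),B_1])$ is.

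By~\cite{Lin,SP}, an accessible pattern admits a controllable constant pair if and only if $|N_{\mathrm{in}}(S)|\ge|S|$ for every set $S$ of state nodes, and in that case generic pairs are controllable. For $G$ with a new input attached to each node of $V_1$, this is the stated condition. The result follows from Theorem~\ref{thm:main}(2).
\end{proof}

For $E_1=\varnothing$, this is Lin's condition. When $E_1$ contains every edge, we have $V_1=\Vc$, and the condition is equivalent to the spanning path condition of~\cite{CG}.

\section{Conclusion}\label{sec:conclusion}

We have extended the characterization of structural averaged controllability from sparsity patterns to block diagrams with unrepeated gains and no algebraic loops, over any probability space that splits into $n$ sets of positive measure. Directions fed by cycles of gains impose no condition, and what remains is a finite rank problem on the core. This problem has a Hall-type solution for modal cores, reduces to classical structural controllability for one input, and is equivalent to Edmonds' problem in general.

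Our results do not cover algebraic loops, repeated gains, or ensembles with fewer than $n$ members. It would also be interesting to find further classes of nonmodal cores that, like second-order networks, admit a combinatorial test.

\end{document}
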